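# The Exact Price of Adaptivity in Combining Experimental and Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial estimates a treatment effect without bias but often imprecisely, while observational studies are precise but have unknown biases. For one observational study, Chen, Zhang and Ye (2021) showed that the oracle rate can be attained with high probability, up to logarithmic factors, without knowing the bias. We determine the sharp constant in this high-probability problem, for any number $K$ of observational studies. Let $A_\delta$ be the smallest factor by which one estimator can match, at error probability $\delta$ in each tail, the minimax error of every oracle that knows bounds on the biases. For all $K$, all standard errors and all $\delta\le 0.05$, we prove in the Gaussian model that

$$\kappa^2\le A_\delta^2\le \kappa^2+\frac{9K}{z_\delta^2},\qquad \kappa=\max_{S\subseteq\{1,\dots,K\}}\frac{2s_0}{s_S+s_{S^c}}.$$

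Here $z_\delta$ is the upper normal quantile, $s_0$ is the standard error of the trial, and $s_S$ is that of the trial pooled with the studies in $S$. The upper bound is attained by an explicit *anchored median*. For one study, $\kappa<2$ at every sample size ratio. For very many weak studies, the constant changes and the trial alone becomes optimal. The error bounds extend to asymptotically normal estimators with estimated variances.

*Keywords:* adaptive estimation; causal inference; data fusion; minimax quantiles; sharp constants; unmeasured confounding.

## 1 Introduction

The same intervention is often examined by a randomized controlled trial (RCT) and by one or more observational studies. An analyst who could bound the confounding bias of each study would know how much weight to give it. Such bounds are rarely available. This paper asks exactly how much accuracy is lost by not having them.

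Chen, Zhang and Ye (2021) studied this question for one observational study. Write $s_0$, $s_1$ and $s_p$ for the standard errors of the RCT, observational and pooled estimators. When the bias is at most $h$, they showed that the minimax root mean squared error is of order $s_p+s_0\wedge h$. Their anchored thresholding estimator does not use $h$. If $s_1\lesssim s_0$, its error is at most

$$C\lambda\,(s_p+s_0\wedge h)\quad\text{with probability at least }1-e^{-c\lambda^2}-o(1),\tag{1}$$

for unspecified constants $C$ and $c$. They take $\lambda^2$ logarithmic in the sample size. An intermediate step of their proof gives the somewhat better order $\lambda s_p+(\lambda s_0)\wedge h$.

Later work on the cost of adaptation has mainly used mean squared error. Armstrong, Kline and Sun (2023), building on Bickel (1984), characterize the estimator with the smallest worst-case ratio to the oracle risk. That ratio grows logarithmically in $s_0/s_1$. Chakraborty and Maity (2026) consider several biased sources of equal size and show that the cost can be polynomial with only two sources. Their bounds match up to constants when the number of sources is fixed, and leave a polynomial gap when it grows.

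For guarantees of the form (1), Cai and Low (2006) showed in general Gaussian models that rate-optimal adaptation can be possible under probabilistic error even when it fails under squared error. Lin, Bickel and Ding (2026) compute error quantiles of three particular combined estimators as functions of the bias bound. You, Yi and Cao (2026) obtain sharp high-confidence constants for a different problem, the radius of a confidence ball that must be valid over an entire family of biases. To our knowledge, the best possible constant in a bound like (1) has not been determined, even for one study.

Our contributions are as follows.

1. For estimation, we identify the price of adaptation relative to the exact minimax error, with an explicit remainder (Theorem 3). The constant $\kappa$ is determined by the most balanced split of the studies into two groups. It is asymptotically exact at high confidence, uniformly in $K$, when every study satisfies the condition $s_k\lesssim s_0$ used in (1). With two or more studies, all much more precise than the trial, it is asymptotically exact at a fixed confidence level too.

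2. For one study, $\kappa=2s_0/(s_0+s_p)$. At the usual 95% level this is within 1.1% of the true price whenever $s_0\ge4s_1$ (Theorem 4). The guarantee holds under weaker assumptions than (1) (Theorem 6).

3. For many weak studies, we find a different sharp constant, with a transition when $K$ is of order $\log(1/\delta)$ (Theorem 5).

4. For inference, we obtain sensitivity intervals with a common center whose worst-case length ratio to the oracle is asymptotically the smallest possible (Corollary 2).

**Notations.** Let $[K]=\{1,\dots,K\}$, $S^c=[K]\setminus S$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. Let $\bar\Phi=1-\Phi$ be the standard normal tail, and define $z_\delta$ by $\bar\Phi(z_\delta)=\delta$. We write $z=z_\delta$ when $\delta$ is clear.

## 2 Set-up

### 2.1 Estimand and Study-Level Estimators

The estimand is the average treatment effect $\beta^\star$ in a target population. The RCT yields an estimator $\hat\beta_0$ of $\beta^\star$. Observational study $k\in[K]$ yields an estimator $\hat\beta_k$ of $\beta^\star-\Delta_k$, where the bias $\Delta_k$ is unknown. We put $\Delta_0=0$. Optimality is assessed in the following model.

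**Model 1.** The estimators $\hat\beta_k\sim N(\beta^\star-\Delta_k,s_k^2)$, $0\le k\le K$, are independent, and the standard errors $s_k>0$ are known.

For $K=1$ this is equivalent to the experiment behind the lower bounds of Chen, Zhang and Ye (2021). There, the outcomes in study $k$ satisfy

$$Y_i\mid A_i,X_i\sim N\big((A_i-\tfrac12)(\beta^\star-\Delta_k)+\gamma_k^\top X_i,\ \sigma_k^2\big),$$

with a binary treatment $A_i$, and with $\gamma_k$, $\sigma_k$ and the law of $(A_i,X_i)$ held fixed. The statistics $4n_k^{-1}\sum_i(A_i-\frac12)(Y_i-\gamma_k^\top X_i)$ are sufficient, and they follow Model 1 with $s_k^2=4\sigma_k^2/n_k$. Section 3.5 removes the normality and known-variance assumptions from our error bounds.

For $S\subseteq[K]$, pooling the trial with the studies in $S$ gives the standard error

$$s_S=\Big(s_0^{-2}+\sum_{k\in S}s_k^{-2}\Big)^{-1/2}.$$

In particular, $s_\emptyset=s_0$.

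### 2.2 The Price of Adaptation

For $h\in[0,\infty]^K$, put $h_0=0$ and

$$\mathcal P_h=\{(\beta^\star,\Delta):\ |\Delta_k|\le h_k\text{ for all }k\in[K]\}.$$

For $\delta\in(0,1/2)$, the *error radius* $R_\delta(\hat\beta,h)$ of an estimator is the smallest $r\in[0,\infty]$ such that

$$\mathbb P(\hat\beta-\beta^\star>r)\le\delta\quad\text{and}\quad\mathbb P(\hat\beta-\beta^\star<-r)\le\delta\quad\text{throughout }\mathcal P_h.$$

Thus $\delta=0.025$ corresponds to an equal-tailed 95% statement. The oracle radius and the *price of adaptation* are

$$R_\delta^\star(h)=\inf_{\hat\beta}R_\delta(\hat\beta,h),\qquad A_\delta=\inf_{\hat\beta}\ \sup_{h\in[0,\infty]^K}\frac{R_\delta(\hat\beta,h)}{R^\star_\delta(h)}.$$

Both infima range over all estimators. In the second, the estimator may depend on $\delta$ and the standard errors, but not on $h$. This is the quantile analogue of the risk ratios of Armstrong, Kline and Sun (2023) and Chakraborty and Maity (2026).

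## 3 Estimation

### 3.1 The Oracle Benchmark

For $\lambda>0$, let $q_\lambda(h)$ be the unique positive solution $q$ of

$$\sum_{k=0}^K\frac{(q-h_k)_+^2}{s_k^2}=\lambda^2.\tag{2}$$

It is nondecreasing in each $h_k$. If $h^S$ equals $0$ on $S$ and $\infty$ on $S^c$, then $q_\lambda(h^S)=\lambda s_S$. Since $(tq-h_k)_+\ge t(q-h_k)_+$ for $t\ge1$,

$$q_\lambda(h)\le(\lambda/z)\,q_z(h)\qquad\text{for }\lambda\ge z.\tag{3}$$

The next result is an instance of the modulus-of-continuity theory of Donoho (1994); see also Armstrong and Kolesár (2018). We include a short proof because we need the explicit formula.

**Theorem 1 (Oracle Radius).** *Under Model 1, $R^\star_\delta(h)=q_z(h)$ for all $h$ and all $\delta\in(0,1/2)$. It is attained by the average of $\hat\beta_0,\dots,\hat\beta_K$ with weights proportional to $(q_z(h)-h_k)_+/s_k^2$.*

*Proof.* See Appendix A.2. ∎

### 3.2 Adaptation via the Anchored Median

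Suppose that the studies in $S$ agree on a high value and those in $S^c$ agree on a low one. Either group might be the unbiased one, and only the trial can decide. We will show that the error radii under these two explanations must add up to at least $2zs_0$. The two oracle radii are $zs_S$ and $zs_{S^c}$. This leads to the constant

$$\kappa=\max_{S\subseteq[K]}\frac{2s_0}{s_S+s_{S^c}}\ \ge1.\tag{4}$$

The same situation suggests an estimator. For $\lambda>0$, define the shift

$$c(S)=\lambda s_0\,\frac{s_{S^c}-s_S}{s_{S^c}+s_S}.$$

At tail probability $\bar\Phi(\lambda)$, the downward and upward errors of $\hat\beta_0+c(S)$ divide the total $2\lambda s_0$ in the ratio $s_S:s_{S^c}$. We apply this shift at every place where the sorted studies can be split.

Sort $\hat\beta_1,\dots,\hat\beta_K$ in decreasing order, and let $S_j$ contain the indices of the first $j$, with $S_0=\emptyset$. The *anchored median* is the following median of $2K+1$ numbers:

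$$\tilde\beta_\lambda=\operatorname{median}\big\{\hat\beta_1,\dots,\hat\beta_K,\ \hat\beta_0+c(S_0),\dots,\hat\beta_0+c(S_K)\big\}.$$

It can be computed with one sort and one cumulative sum. Medians with $K+1$ added points are familiar in voting theory (Moulin, 1980). Here the added points move with the trial and depend on the precisions of the sorted studies.

**Theorem 2 (Error of the Anchored Median).** *Under Model 1, for every $\lambda>0$, every $h$, every parameter in $\mathcal P_h$ and either sign,*

$$\mathbb P\big(\pm(\tilde\beta_\lambda-\beta^\star)>\kappa\,q_\lambda(h)\big)\le\min\Big\{2^K\bar\Phi(\lambda),\ \bar\Phi(\lambda)^{\,1-4K/(\kappa^2\lambda^2)}\Big\}.\tag{5}$$

*Proof.* See Appendix A.3. ∎

Although $\kappa$ involves only the bounds $h_k\in\{0,\infty\}$, it controls all intermediate bounds as well. The second term in (5) avoids a union bound over the $2^K$ splits, which is what allows $K$ to be arbitrarily large. We can now state the main result.

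**Theorem 3 (Price of Adaptation).** *Under Model 1, for every $K\ge1$, all standard errors and every $\delta\in(0,0.05]$,*

$$\kappa^2\le A_\delta^2\le\kappa^2+\frac{9K}{z_\delta^2}.\tag{6}$$

*The upper bound is achieved by $\tilde\beta_\lambda$ with $\lambda^2=z_\delta^2+9K/\kappa^2$. The lower bound holds for all $\delta\in(0,1/2)$.*

*Proof.* See Appendix A.4. ∎

**Corollary 1 (When the Constant Is Exact).** *Let $M=\max_{k\in[K]}s_k^2/s_0^2$ and $\delta\le0.05$. If $K\ge2$, then*

$$1\le A_\delta^2/\kappa^2\le1+27M/z_\delta^2.$$

*Moreover, $A_\delta/\kappa\to1$ along any sequence of problems satisfying one of the following:*

*(a) $K=o(\log(1/\delta))$, with arbitrary standard errors;*

*(b) $\delta\to0$ and $M=o(\log(1/\delta))$, with arbitrary $K$;*

*(c) $K\ge2$ and $M\to0$, with $\delta$ fixed or varying.*

*Proof.* For $K\ge2$, there is a split with at least $K/3$ studies on each side. Hence $\kappa^2\ge1+K/(3M)$, and (6) gives the first claim. The limits follow from this claim, (6), and the inequality $z_\delta^2\ge\frac89\log(1/\delta)$ in Lemma 1. ∎

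For an even number of studies with common standard error $s$, we have $\kappa^2=1+Ks_0^2/(2s^2)$. The price can therefore be large once $K\ge2$, in line with the squared-error results of Chakraborty and Maity (2026).

### 3.3 One Observational Study

Let $K=1$ and $s_p=s_{\{1\}}$. Then

$$\kappa=\frac{2s_0}{s_0+s_p}<2.$$

The anchored median clips $\hat\beta_1$ to the interval $\hat\beta_0\pm(\kappa-1)\lambda s_0$. This is a limited translation rule in the sense of Efron and Morris (1971). Anchored thresholding has the same form, but clips the pooled estimator. The essential point here is the clipping width, and for this width the failure probability can be bounded more precisely.

**Theorem 4 (One Study at Conventional Levels).** *Under Model 1 with $K=1$, put $\tau=\min\{\kappa s_p,(\kappa-1)s_0\}/s_1$. Throughout $\mathcal P_h$, for either sign,*

$$\mathbb P\big(\pm(\tilde\beta_\lambda-\beta^\star)>\kappa\,q_\lambda(h)\big)\le\bar\Phi(\lambda)+\bar\Phi(\tau\lambda).\tag{7}$$

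*The constant $\tau$ increases to $2$ as $s_0/s_1\to\infty$. If $s_0\ge4s_1$, then*

$$\kappa\le A_{0.025}\le1.011\,\kappa,$$

*and the upper bound is achieved with $\lambda=1.98$.*

*Proof.* See Appendix A.5. ∎

### 3.4 Many Weak Studies

The remainder in (6) cannot simply be deleted. When there are many imprecise studies, a small biased fraction of them can mask the information in the rest. Most of those studies can then be unbiased under both competing explanations.

For $D\subseteq[K]$ and $G=[K]\setminus D$, we therefore count $D$ on both sides of the split:

$$\kappa_D=\max_{S\subseteq G}\frac{2s_0}{s_{S\cup D}+s_{(G\setminus S)\cup D}}.$$

Thus $\kappa_\emptyset=\kappa$. At the other extreme, $\kappa_{[K]}=s_0/s_{[K]}$ is the price paid by the RCT-only estimator.

**Theorem 5 (Price with Weak Studies).** *Assume Model 1 and $\delta\le0.05$.*

*(i) For every $D$, $A_\delta^2\le\kappa_D^2+9|G|/z_\delta^2$.*

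*(ii) Along any sequence of problems in which $s_k\ge z_\delta s_0$ for all $k\in D$ and $z_\delta^2\sum_{k\in D}(s_0/s_k)^4\to0$, we have $A_\delta\ge(1-o(1))\kappa_D$.*

*Proof.* See Appendix A.6. ∎

For example, fix $P>0$ and take an even number of studies with $s_k^2=Ks_0^2/P$. Their total precision is $P$ times that of the trial. Theorems 3 and 5 give

$$A_\delta^2\to\begin{cases}1+P/2&\text{if }K/\log(1/\delta)\to0,\\[2pt]1+P&\text{if }K/\log(1/\delta)\to\infty.\end{cases}$$

In the second case, ignoring all observational data is asymptotically optimal. Conditions (a) and (b) of Corollary 1 therefore have the right order.

### 3.5 Non-Gaussian Estimators and Estimated Variances

**Assumption 1 (Asymptotic Normality).** Along a sequence of problems with $K$ fixed, the estimators $\hat\beta_0,\dots,\hat\beta_K$ are independent. Each $(\hat\beta_k-\beta^\star+\Delta_k)/s_k$ converges in distribution to $N(0,1)$. There are estimates $\hat s_k>0$ with $\hat s_k/s_k\to1$ in probability.

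The biases and the ratios $s_k/s_0$ may vary arbitrarily. The assumption covers the weighting and doubly robust estimators of Chen, Zhang and Ye (2021), computed on disjoint samples. It needs neither their third-moment condition nor their condition $s_1\lesssim s_0$.

**Theorem 6 (Feasible Anchored Median).** *Let Assumption 1 hold, fix $\lambda>0$, and compute $\tilde\beta_\lambda$ with $\hat s_k$ in place of $s_k$. For any sequence of bounds $h_k\ge|\Delta_k|$, inequality (5) holds with $o(1)$ added to its right-hand side. The same is true of (7) when $K=1$.*

*Proof.* See Appendix A.7. ∎

For $K=1$, equation (2) gives $q_\lambda(h)\le\min\{\lambda s_0,\lambda s_p+h\}$. So (1) improves to

$$|\tilde\beta_\lambda-\beta^\star|\le\frac{2s_0}{s_0+s_p}\min\{\lambda s_0,\ \lambda s_p+|\Delta_1|\}$$

with probability at least $1-4\bar\Phi(\lambda)-o(1)$.

## 4 Statistical Inference

Chen, Zhang and Ye (2021) proved that a confidence interval valid for arbitrary bias cannot improve on the order of the RCT-only interval. Lin, Bickel and Ding (2026) instead propose reporting one point estimate with a family of intervals indexed by a hypothesized bias bound. Theorem 3 identifies an asymptotically optimal center for such a family.

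**Corollary 2 (Sensitivity Intervals).** *Assume Model 1 and $\delta\le0.05$, and take $\lambda$ as in Theorem 3. With probability at least $1-2\delta$, the intervals $\tilde\beta_\lambda\pm\kappa q_\lambda(h)$ contain $\beta^\star$ simultaneously for all $h$ satisfying $h_k\ge|\Delta_k|$ for every $k$. Their half-lengths are at most $(\kappa^2+9K/z^2)^{1/2}R^\star_\delta(h)$.*

*Conversely, suppose that intervals $\hat\beta\pm\ell(h)$ have a common center and nonrandom half-lengths, and miss on each side with probability at most $\delta$ over $\mathcal P_h$. Then $\sup_h\ell(h)/R_\delta^\star(h)\ge\kappa$.*

*Proof.* Appendix A.4 shows that the right-hand side of (5) is at most $\delta$. Apply this with $h_k=|\Delta_k|$, and use the monotonicity of $q_\lambda$ and (3). The converse follows from $\ell(h)\ge R_\delta(\hat\beta,h)$ and Theorem 3. ∎

**Remark.** The equal-tailed convention does not affect the high-confidence constant. Let $A_\delta'$ be the price defined through the single requirement $\mathbb P(|\hat\beta-\beta^\star|>r)\le\delta$. For every estimator, the corresponding radius lies between $R_\delta$ and $R_{\delta/2}$. Theorem 1 and (3) then give

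$$\frac{z_\delta}{z_{\delta/2}}A_\delta\le A'_\delta\le\frac{z_{\delta/2}}{z_\delta}A_{\delta/2}.$$

Hence $A_\delta'/\kappa\to1$ in cases (a) and (b) of Corollary 1.

## 5 A Numerical Illustration

We apply Theorem 4 with $\lambda=1.98$ to two RCT DUPLICATE comparisons tabulated by Chen, Zhang and Ye (2021). The reported standard errors, shown in parentheses, are treated as known.

| Trial | RCT | Observational | $\kappa$ | $\tilde\beta_\lambda$ | Half-length at $h=0$ | Half-length at $h=\infty$ |
|---|---|---|---|---|---|---|
| LEADER | −0.0183 (0.0072) | −0.0071 (0.0007) | 1.82 | −0.0071 | 0.0025 | 0.0260 |
| CANVAS | −0.0168 (0.0062) | −0.0029 (0.0005) | 1.85 | −0.0064 | 0.0018 | 0.0227 |

The RCT-only estimator pays prices of about 10 and 12 in these two problems. The anchored median stays within a factor 1.9 of the oracle at every bias bound, and no estimator can keep that factor below 1.8.

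## 6 Discussion

At a prescribed confidence level, the cost of unknown confounding is governed by a conflict between two groups of studies, and the anchored median attains the resulting constant. These results concern error quantiles, and the estimator is tuned to the confidence level. They do not remove the logarithmic cost under mean squared error.

Two questions remain open. We have not found the exact price when studies with $s_k^2/s_0^2$ of order $\log(1/\delta)$ carry a substantial share of the precision. Our proof also uses independence, so it does not cover several analyses of one database.

## Appendix A: Technical Proofs

### A.1 Three Lemmas

**Lemma 1 (Normal Tails).** *Let $g=-\log\bar\Phi$.*

*(a) If $x'\ge x\ge0$, then $g(x')\ge g(x)+(x'^2-x^2)/2$. In particular, $g(x)\ge x^2/2$.*

*(b) If $x>0$ and $a\le1$, then $\bar\Phi(ax)\le\bar\Phi(x)^{a_+^2}$. In particular, $g(x)/x^2$ is nonincreasing on $(0,\infty)$, and it is at most $9/8$ for $x\ge z_{0.05}$.*

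*Proof.* Let $\phi$ be the normal density, and put

$$m(x)=e^{x^2/2}\bar\Phi(x)=\int_0^\infty e^{-xw}\phi(w)\,dw.$$

This function decreases from $m(0)=1/2$, which gives (a). For $a\in(0,1]$, Hölder's inequality gives $m(ax)\le m(x)^a2^{a-1}\le m(x)^{a^2}$. This proves the inequality in (b), which is trivial for $a\le0$. Finally, $\log20/1.644^2<9/8$. ∎

**Lemma 2 (Two Points).** *Consider a parameter in $\mathcal P_h$ with $\beta^\star=b>0$ and a parameter in $\mathcal P_{h'}$ with $\beta^\star=-b$. Suppose that their mean vectors $\mu,\mu'$ satisfy*

$$d^2:=\sum_{k=0}^K\frac{(\mu_k-\mu'_k)^2}{s_k^2}<4z^2.$$

*Then $R_\delta(\hat\beta,h)+R_\delta(\hat\beta,h')\ge2b$ for every estimator.*

*Proof.* Otherwise there is a $t$ with $-b+R_\delta(\hat\beta,h')<t<b-R_\delta(\hat\beta,h)$. Then $\mathbb P_\mu(\hat\beta\le t)+\mathbb P_{\mu'}(\hat\beta>t)\le2\delta$. By the Neyman–Pearson lemma, this sum is at least $2\bar\Phi(d/2)>2\delta$, a contradiction. ∎

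**Lemma 3 (Level Sets of the Median).** *For $t\in\mathbb R$, let $S(t)=\{k\in[K]:\hat\beta_k>t\}$. Then*

$$\tilde\beta_\lambda>t\iff\hat\beta_0+c(S(t))>t.$$

*Moreover, $\tilde\beta_\lambda$ is translation equivariant, and it changes sign when all of $\hat\beta_0,\dots,\hat\beta_K$ do.*

*Proof.* The shift $c(S)$ increases with $S$, so the $K+1$ anchors $\hat\beta_0+c(S_j)$ increase with $j$. Let $j=|S(t)|$, so that $S(t)=S_j$ however ties are broken. The median exceeds $t$ exactly when at least $K+1-j$ anchors do. This happens exactly when the anchor with index $j$ does.

Translation equivariance is immediate. Negating the data reverses their order, replacing $S_j$ by $S_{K-j}^c$. Since $c(S^c)=-c(S)$, all $2K+1$ numbers change sign. ∎

### A.2 Proof of Theorem 1

Put $q=q_z(h)$ and

$$W=\sum_{k=0}^K\frac{(q-h_k)_+}{s_k^2},\qquad w_k=\frac{(q-h_k)_+}{Ws_k^2}.$$

By (2), the estimator $\sum_kw_k\hat\beta_k$ has standard deviation $z/W$. Its absolute bias is at most

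$$\sum_{k:w_k>0}w_kh_k=q-\sum_kw_k(q-h_k)_+=q-z^2/W.$$

Its radius is therefore at most $q$.

For the lower bound, take $0<b<q$. Consider $\beta^\star=\pm b$ with means $\pm(b-h_k)_+$ for $0\le k\le K$. Both parameters belong to $\mathcal P_h$, and $d^2=4\sum_k(b-h_k)_+^2/s_k^2<4z^2$. Lemma 2 with $h'=h$ gives $R_\delta(\hat\beta,h)\ge b$. Let $b\uparrow q$. ∎

### A.3 Proof of Theorem 2

By Lemma 3, we may take $\beta^\star=0$ and treat only the upper tail. Write

$$q=q_\lambda(h),\quad t=\kappa q,\quad\varepsilon=\bar\Phi(\lambda),\quad\gamma=\kappa\wedge2,$$

$$v_k=\frac{(q-h_k)_+^2}{\lambda^2s_k^2},\qquad y_k=1\wedge(\gamma v_k).$$

Then $\gamma\ge1$, and $\sum_{k=0}^Kv_k=1$ by (2).

**Step 1: a deterministic inequality.** Fix $S\subseteq[K]$. Put $V=\sum_{k\in S}v_k$ and $u=\sqrt{1-V}$. Since $v_k\le q^2/(\lambda^2s_k^2)$,

$$u^2=v_0+\sum_{k\in S^c}v_k\le\frac{q^2}{\lambda^2s_{S^c}^2}.\tag{8}$$

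Combining (8) with $\kappa\ge2s_0/(s_S+s_{S^c})$ gives

$$\frac{t-c(S)}{\lambda s_0}\ge\frac{2us_{S^c}-s_{S^c}+s_S}{s_S+s_{S^c}}=1-\frac{2s_{S^c}}{s_S+s_{S^c}}(1-u).$$

The coefficient of $1-u$ is at most $2$. It is also at most $\kappa$, because $s_{S^c}\le s_0$. Therefore

$$t-c(S)\ge\lambda s_0a,\qquad a:=1-\gamma(1-u)\le1.$$

We claim that $a_+^2\ge1-\gamma V$. If $a\ge0$, this follows from the identity

$$a^2-\{1-\gamma(1-u^2)\}=\gamma(\gamma-1)(1-u)^2\ge0.$$

If $a<0$, it follows from $\gamma V\ge\gamma(1-u)>1$.

It follows that $a_+^2\ge1-\sum_{k\in S}y_k$. Indeed, the right-hand side is nonpositive if $y_k=1$ for some $k\in S$, and otherwise it equals $1-\gamma V$. Lemma 1(b) now gives

$$\mathbb P\big(\hat\beta_0+c(S)>t\big)\le\bar\Phi(\lambda a)\le\varepsilon\prod_{k\in S}\varepsilon^{-y_k}.\tag{9}$$

**Step 2: averaging over the split.** The set $S(t)$ is independent of $\hat\beta_0$. It contains each $k$ independently, with probability $\pi_k=\mathbb P(\hat\beta_k>t)$. By Lemma 3 and (9),

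$$\mathbb P(\tilde\beta_\lambda>t)\le\varepsilon\prod_{k=1}^K\big\{1+\pi_k(\varepsilon^{-y_k}-1)\big\}.\tag{10}$$

**Step 3: bounding each factor.** If $v_k=0$, the factor equals one. Otherwise $h_k<q$, and

$$t-h_k\ge\kappa(q-h_k)=\kappa\lambda s_k\sqrt{v_k}.$$

Put $\nu=\kappa^2/\gamma\ge1$, so that $\kappa^2v_k\ge\nu y_k$. The mean of $\hat\beta_k$ is at most $h_k$. Both parts of Lemma 1 then give

$$\pi_k\le\bar\Phi(\lambda\sqrt{\nu y_k})\le\varepsilon^{y_k}e^{-(\nu-1)\lambda^2y_k/2}.$$

Let $w=\varepsilon^{y_k}$ and $\theta=\lambda^2/\{2\log(1/\varepsilon)\}$. By Lemma 1(a), $\theta\in(0,1]$. Hence

$$\pi_k(\varepsilon^{-y_k}-1)\le(1-w)w^{(\nu-1)\theta}\le\int_w^1x^{(\nu-1)\theta}dx\le\frac1{1+(\nu-1)\theta}\le1\wedge\frac1{\nu\theta}.$$

Since $\gamma\le2$, we have $1/(\nu\theta)\le4\log(1/\varepsilon)/(\kappa^2\lambda^2)$. Each factor in (10) is therefore at most $\min\{2,\varepsilon^{-4/(\kappa^2\lambda^2)}\}$. This proves (5). ∎

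### A.4 Proof of Theorem 3

**Lower bound.** We exchange the identities of the unbiased studies. This device also appears in Chakraborty and Maity (2026) and You, Yi and Cao (2026).

Fix $S\subseteq[K]$ and $0<b<zs_0$. Give the studies in $S$ mean $b$ and those in $S^c$ mean $-b$. With $\beta^\star=b$, this parameter lies in $\mathcal P_{h^S}$. With $\beta^\star=-b$, it lies in $\mathcal P_{h^{S^c}}$. Only the mean of the trial differs, so $d=2b/s_0<2z$. Applying Lemma 2 and letting $b\uparrow zs_0$ gives

$$R_\delta(\hat\beta,h^S)+R_\delta(\hat\beta,h^{S^c})\ge2zs_0.$$

The two oracle radii add up to $z(s_S+s_{S^c})$. At least one of the two ratios is therefore at least $2s_0/(s_S+s_{S^c})$. Maximizing over $S$ gives $A_\delta\ge\kappa$.

**Upper bound.** Let $\lambda^2=z^2+9K/\kappa^2$. By Lemma 1,

$$g(\lambda)\Big(1-\frac{4K}{\kappa^2\lambda^2}\Big)\ge g(z)+\frac{9K}{2\kappa^2}-\frac{4K}{\kappa^2}\cdot\frac98=\log(1/\delta).$$

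So the right-hand side of (5) is at most $\delta$. By (3) and Theorem 1, for every $h$,

$$R_\delta(\tilde\beta_\lambda,h)\le\kappa q_\lambda(h)\le\frac{\kappa\lambda}{z}R_\delta^\star(h).$$

Finally, $(\kappa\lambda/z)^2=\kappa^2+9K/z^2$. ∎

### A.5 Proof of Theorem 4

Take $\beta^\star=0$ and consider the upper tail. Put $q=q_\lambda(h)\in[\lambda s_p,\lambda s_0]$, $t=\kappa q$ and $c=c(\{1\})=(\kappa-1)\lambda s_0$.

If $h\ge q$, then $q=\lambda s_0$ and $t-c=\lambda s_0$. Since $\tilde\beta_\lambda\le\hat\beta_0+c$, the tail probability is at most $\bar\Phi(\lambda)$.

Suppose that $h<q$. By Lemma 3, the event $\tilde\beta_\lambda>t$ implies $\hat\beta_0>t+c$ or $\hat\beta_1>t$. The first event has probability at most $\bar\Phi(\lambda)$, because

$$t+c\ge\lambda\{\kappa s_p+(\kappa-1)s_0\}=\lambda s_0.$$

For the second, (2) gives

$$\frac{t-h}{s_1}=\frac{(\kappa-1)q}{s_1}+\sqrt{\lambda^2-q^2/s_0^2}.$$

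The right-hand side is concave in $q$. Its values at $q=\lambda s_p$ and $q=\lambda s_0$ are $\kappa\lambda s_p/s_1$ and $(\kappa-1)\lambda s_0/s_1$. It is therefore at least $\tau\lambda$, which proves (7).

With $x=s_0/s_1$,

$$\tau=\min\Big\{\frac{2x}{1+\sqrt{1+x^2}},\ x\,\frac{\sqrt{1+x^2}-1}{\sqrt{1+x^2}+1}\Big\}.$$

Both terms increase with $x$, with limits $2$ and $\infty$. For $x\ge4$, we have $\tau>1.56$. With $\lambda=1.98$, the right-hand side of (7) is then at most

$$\bar\Phi(1.98)+\bar\Phi(3.08)<0.02386+0.00104<0.025.$$

Since $1.98/z_{0.025}<1.011$, inequality (3) gives the upper bound on $A_{0.025}$. The lower bound is part of Theorem 3. ∎

### A.6 Proof of Theorem 5

**Part (i).** Form the anchored median from the trial and the studies in $G$. In the definition of $c(S)$ for $S\subseteq G$, replace $s_S$ and $s_{S^c}$ by $s_{S\cup D}$ and $s_{(G\setminus S)\cup D}$. The shift is still increasing in $S$, and it changes sign under complementation in $G$. Thus Lemma 3 applies.

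In Appendix A.3, continue to define $q$ and $v_k$ from all studies. Inequality (8) becomes

$$u^2=v_0+\sum_{k\in(G\setminus S)\cup D}v_k\le\frac{q^2}{\lambda^2s^2_{(G\setminus S)\cup D}}.$$

The rest of Appendix A.3 and the upper bound in Appendix A.4 are unchanged, with $\kappa_D$ in place of $\kappa$ and $|G|$ in place of $K$.

**Part (ii).** By Theorem 3 we may assume that $D$ is nonempty. Put $\zeta=z^2\sum_{k\in D}(s_0/s_k)^4\to0$. Fix $\eta\in(0,1/4)$, let $b=(1-\eta)zs_0$, and let $S\subseteq G$ attain $\kappa_D$.

**Step 1: two priors.** For $k\in D$, let $B_k$ be independent Bernoulli$(\eta)$ variables, and put $\xi_k=1-B_k/\eta$. Then $\mathbb E\xi_k=0$ and $\mathbb E\xi_k^2\le1/\eta$.

Under the prior $\Pi_\pm$, set $\beta^\star=\pm b$ and give study $k\in D$ the mean $\pm b\xi_k$. Under both priors, the studies in $S$ have mean $b$ and those in $G\setminus S$ have mean $-b$. Let $P_\pm$ be the resulting marginal laws of the data.

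Let $\mathcal E$ be the event $\sum_{k\in D}B_ks_k^{-2}\le2\eta s_D^{-2}$. The sum has mean at most $\eta s_D^{-2}$, and $s_D\le s_0$. Hoeffding's inequality gives

$$\mathbb P(\mathcal E^c)\le\exp(-2\eta^2z^2/\zeta)=o(\delta),$$

where the last step uses $\log(1/\delta)\le9z^2/8$ and $z>1$.

**Step 2: a good estimator gives a good test.** Suppose that an estimator satisfies $R_\delta(\hat\beta,h)\le Aq_z(h)$ for all $h$, where

$$A<(1-\eta)\sqrt{1-2\eta}\,\kappa_D.$$

Under $\Pi_+$, the studies in $T=S\cup\{k\in D:B_k=0\}$ are unbiased. On $\mathcal E$, we have $s_T^{-2}\ge(1-2\eta)s_{S\cup D}^{-2}$. Thus, on $\mathcal E$, the radius over $\mathcal P_{h^T}$ is at most

$$r_+=Azs_{S\cup D}/\sqrt{1-2\eta}.$$

The same argument under $\Pi_-$ gives the bound $r_-=Azs_{(G\setminus S)\cup D}/\sqrt{1-2\eta}$. Since $r_++r_-<2b$, we can choose $t\in(-b+r_-,\,b-r_+)$. Then

$$P_+(\hat\beta\le t)+P_-(\hat\beta>t)\le2\delta+2\mathbb P(\mathcal E^c)=2\delta(1+o(1)).\tag{11}$$

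**Step 3: no such test exists.** Let $m_\pm$ be the marginal densities of the studies in $D$. Each of $P_\pm$ is a product of the law of the trial, a common law for $G$, and $m_\pm$. For nonnegative numbers, $\min(xy,x'y')\ge\min(x,x')\min(y,y')$. Together with Lemma 1(a), this shows that the left-hand side of (11) is at least

$$2\bar\Phi((1-\eta)z)\int m_+\wedge m_-\ \ge\ 2\delta\,e^{\eta z^2/2}\int m_+\wedge m_-.\tag{12}$$

For $k\in D$, put $a_k=b/s_k\le1$. The likelihood ratios of $\hat\beta_k/s_k$ with respect to $N(0,1)$ are

$$L_\pm(y)=\mathbb E\exp(\pm a_k\xi_ky-a_k^2\xi_k^2/2).$$

Jensen's inequality gives $L_-\ge e^{-1/(2\eta)}$. If $\xi_k'$ is an independent copy of $\xi_k$, then

$$\int\frac{(L_+-L_-)^2}{L_-}\,d\Phi\le4e^{1/(2\eta)}\,\mathbb E\sinh(a_k^2\xi_k\xi_k')\le C_\eta a_k^4.$$

The last step is a Taylor expansion, using $\mathbb E\xi_k\xi_k'=0$, $|\xi_k\xi_k'|\le\eta^{-2}$ and $a_k\le1$.

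Kullback–Leibler divergence is bounded by $\chi^2$ divergence and adds over independent coordinates. Hence

$$H:=\mathrm{KL}(m_+\|m_-)\le C_\eta\sum_{k\in D}a_k^4\le C_\eta z^2\zeta.$$

The Pinsker and Bretagnolle–Huber inequalities (Tsybakov, 2009, Section 2.4) state that

$$\int m_+\wedge m_-\ge\max\big\{1-\sqrt{H/2},\ \tfrac12e^{-H}\big\}.$$

Using the first bound for $H\le1/2$ and the second otherwise, this is at least $\exp(-\sqrt{2H}-H)=\exp(-o(z^2))$.

The right-hand side of (12) is therefore eventually at least $2\delta e^{\eta z^2/4}\ge2\delta e^{\eta/4}$, contradicting (11). Thus $A_\delta\ge(1-\eta)\sqrt{1-2\eta}\,\kappa_D$ eventually. Let $\eta\downarrow0$. ∎

### A.7 Proof of Theorem 6

By Lemma 3, it suffices to treat the upper tail. Put $t=\beta^\star+\kappa q_\lambda(h)$. Let $e_k$ be the Kolmogorov distance between the law of $(\hat\beta_k-\beta^\star+\Delta_k)/s_k$ and $N(0,1)$. Since $\Phi$ is continuous, $e_k\to0$.

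Fix $\eta>0$. With probability tending to one, $|\log(\hat s_k/s_k)|\le\eta$ for all $k$. On this event, $|\log(\hat s_S/s_S)|\le\eta$ for all $S$. Since

$$c(S)=\lambda s_0\tanh\big\{\tfrac12\log(s_{S^c}/s_S)\big\},$$

the estimated shifts satisfy $|\hat c(S)-c(S)|\le s_0\eta'$, where $\eta'=\lambda(e^\eta-1+\eta)$.

Lemma 3 is deterministic, so it applies to the estimated shifts. By independence of the $\hat\beta_k$,

$$\mathbb P(\tilde\beta_\lambda>t)\le\sum_{S\subseteq[K]}\mathbb P(S(t)=S)\,\mathbb P\big(\hat\beta_0>t-c(S)-s_0\eta'\big)+o(1).$$

Replacing the last probability by its Gaussian value with $\eta'=0$ changes it by at most $e_0+\eta'$. The law of $S(t)$ is a product of Bernoulli laws, and it is within total variation distance $\sum_{k=1}^Ke_k$ of its counterpart under Model 1.

The tail probability is therefore at most its value under Model 1, plus $\sum_{k=0}^Ke_k+\eta'+o(1)$. Apply Theorem 2 or Theorem 4, and let $\eta\downarrow0$. ∎
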